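# Total variation accuracy of bootstrapped random matrix cascades: output waves at every thickness and a sharp threshold for Gaussian pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thick scattering media can be simulated cheaply by multiplying transfer matrices resampled from a finite pool. We ask whether this reproduces the entire distribution of the output wave, in total variation, even when every matrix is reused many times. We assume that the matrix ensemble has a density and obeys a weak moment bound, and that the incident wave has a phase invariant density. For a fixed number of modes $M$, we prove that single and dual pools are consistent as the pools grow, uniformly in the number of factors $N$, once one scalar gain is removed. This gain is negligible when $N$ is small compared with the pool sizes, and it does not affect the direction of the wave. In particular, the stationary (Furstenberg) measure of a random pool converges in total variation to that of the ensemble. For a single pool of $P$ real ($\beta=1$) or complex ($\beta=2$) Gaussian matrices and a uniform incident direction, we also determine the pool size needed as $M\to\infty$. The transition occurs at $\log P=\beta M/2$ and has width of order $\sqrt M$. Across it, the error in the output direction tends to the ruin probability of a Gaussian random walk.

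## I. Introduction

Products of independent random transfer matrices are a standard model of wave transport through thick disordered media [1]. Since generating every factor is expensive, Byrnes, Greaves and Foreman [2] proposed drawing the factors from a stored pool, or from a second pool of precomputed products. They calculated the resulting covariances of matrix elements for Gaussian slabs sampled without replacement, and argued that reuse is harmless for long cascades with many modes. Covariances, however, do not control nonlinear observables, and sampling without replacement limits the cascade to the size of the pool.

Here we study the error in the distribution itself. We use total variation, which bounds the error of all bounded observables at once, including those chosen after the pool has been inspected. Weak convergence is classical, both for bootstrapped sums [3] and for stationary laws of irreducible matrix products [4]. Total variation is more delicate, because a long cascade forgets the incident direction. The output direction is then determined by the discrete sampling sequence, and its law is the Furstenberg measure of a finite set of matrices.

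Such measures were once conjectured to be always singular [5], which would make the error maximal for every pool. Absolutely continuous examples were subsequently constructed [6–9], and an entropy criterion for real $2\times2$ matrices appeared recently [10]. Those works concern the existence and regularity of a density, whereas we need the density for a random pool to be close to the true one. For a single step, this is the soft covering problem of information theory [11,12]. Iterated systems with fresh noise at each step have also been studied [13]. The difficulty here is that the same finitely many matrices act at every scale.

We prove that the bootstrap is nevertheless accurate at every thickness, up to a scalar gain, and we locate the sharp pool size for Gaussian slabs. To our knowledge both results are new. The proof uses the $L^2$ transversality method [14]. It also borrows two ideas from fractal geometry: decomposing a stationary measure into random pieces [15], and applying the Cauchy–Schwarz inequality to branches that are not transversal [16].

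Section II defines the model and Section III states the results. Section IV gives the correlation estimates on which they rest, and Section V discusses possible extensions. All proofs are in the Appendix.

## II. Pool based cascades and their output waves

Let $\mathbb K=\mathbb R$ ($\beta=1$) or $\mathbb K=\mathbb C$ ($\beta=2$), and let $M\ge2$. A thin slab has law $\mu_0$ on $GL_M(\mathbb K)$. With $\kappa(T)=\max(\|T\|,\|T^{-1}\|)$, we assume that

$$\mu_0\text{ has a Lebesgue density }p,\qquad \int\kappa^{c_0}\,d\mu_0<\infty\ \text{ for some }c_0>0. \tag{1}$$

This includes the diffusive Gaussian model of Ref. [2], and its ballistic model $I+\Delta X$ when $\Delta X$ is Gaussian.

Draw $T_1,\dots,T_{N_1}$ independently from $\mu_0$ and call them *letters*. In a *dual pool*, each of $X_1,\dots,X_P$ is an ordered product of $n_\Delta$ letters, all labels being independent and uniform. In a *single pool*, $P=N_1$, $n_\Delta=1$ and $X_i=T_i$. We put $P_*=\min(N_1,P)$ and denote the empirical law of the $X_i$ by $\hat\mu$.

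A cascade is a product $Z_N=X_{(1)}\cdots X_{(N)}$. In the bootstrap, its factors are drawn independently from $\hat\mu$, and $\mathrm{Law}^*$ denotes distributions conditional on the pool. In an on-the-fly calculation, they are drawn independently from $\mu=\mu_0^{*n_\Delta}$, and we write $\mathrm{Law}$.

The incident wave $\psi\in\mathbb K^M$ is independent of the cascade and has a density invariant under a global phase (a sign if $\mathbb K=\mathbb R$). Some randomness is necessary, since a fixed wave has only finitely many bootstrapped outputs. By phase invariance, a wave can be represented by its log amplitude $s$ and its direction $y$ in the projective space $Y$. We represent directions by unit vectors, set $d(x,y)=|x\wedge y|$, and let $m$ be the uniform law on $Y$. The image of $m$ under $X$ has density $e^{\imath(X,y)}$ at $Xy$, where

$$\imath(X,y)=\beta M\log|Xy|-\beta\log|\det X|. \tag{2}$$

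This quantity is additive along a cascade.

A law with a density is strongly irreducible and proximal, so the following classical facts apply [17,18]. The top two Lyapunov exponents of $\mu$ satisfy $\lambda_1>\lambda_2$, and $N^{-1}\mathbb E\log|Z_Ny|\to\lambda_1$ uniformly in $y$. There is a unique stationary law $\nu$ on $Y$, common to $\mu_0$ and $\mu$. Both $Z_Ny$ and the leading left singular direction of $Z_N$ converge in law to $\nu$. By stationarity, $\nu$ has a density $f$. We write $\hat\lambda$ for the top Lyapunov exponent of the pool and set $\Delta=\hat\lambda-\lambda_1$.

## III. Bootstrapped estimation of output distributions

### A. Cascades of arbitrary thickness

We normalise the total variation distance $d_{TV}$ to lie in $[0,1]$.

**Theorem 1.** *Assume Eq. (1), and fix $M$, $n_\Delta$ and the incident law. As $P_*\to\infty$, for single and dual pools,*

$$\sup_{N\ge1}\ \mathbb E\,d_{TV}\big(\mathrm{Law}^*(e^{-N\Delta}Z_N\psi),\,\mathrm{Law}(Z_N\psi)\big)\to0. \tag{3}$$

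*If the gain is not removed then, for a constant $\sigma=\sigma(\mu)>0$,*

$$\sup_{N\ge1}\ \mathbb E\left|d_{TV}\big(\mathrm{Law}^*(Z_N\psi),\mathrm{Law}(Z_N\psi)\big)-\operatorname{erf}\frac{\sqrt N\,|\Delta|}{\sqrt8\,\sigma}\right|\to0, \tag{4}$$

*and $\sqrt{P_*}\,\Delta$ is bounded in probability. Finally, with probability tending to one the pool has a unique stationary law $\hat\nu$, and*

$$d_{TV}(\hat\nu,\nu)\to0\quad\text{in probability}. \tag{5}$$

The only error that accumulates with thickness is therefore the scalar $e^{N\Delta}$, and the uncorrected bootstrap is consistent whenever $N=o(P_*)$.

For a single Gaussian pool this condition is also necessary. There the Frobenius norms $\|X_i\|_F$ are independent of the normalised matrices, so $\hat\lambda$ equals $P^{-1}\sum_i\log\|X_i\|_F$ plus an independent term. By the central limit theorem, $\sqrt P\Delta$ does not tend to zero along any subsequence.

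### B. Gaussian pools with many modes

For independent standard normal variables $\xi_t$ and $1\le N\le\infty$, define the ruin probability

$$\Psi_N(\tau)=\Pr\big(\xi_1+\dots+\xi_n>n\tau\ \text{ for some finite }n\text{ with }1\le n\le N\big).$$

**Theorem 2.** *Consider a single pool of $P$ matrices with independent standard real or complex Gaussian entries. Let $\hat\nu_N$ be the law of the output direction for a uniform incident direction, and let $\hat\nu_\infty=\hat\nu$. Put $D=\beta M/2$ and suppose that $M\to\infty$ with*

$$\log P=D+\tau\sqrt D+o(\sqrt D),\qquad\tau\in\mathbb R.$$

*Then, for every choice of $N=N(M)\in\{1,2,\dots,\infty\}$,*

$$d_{TV}(\hat\nu_N,m)-\Psi_N(\tau)\to0\quad\text{in probability}. \tag{6}$$

Here the true output law is $m$ at every thickness. With $\Phi$ the normal distribution function, $\Psi_1(\tau)=\Phi(-\tau)$ is the profile familiar from soft covering [12]. For an infinitely thick medium, the Sparre Andersen formula [19, Ch. XII] gives

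$$\Psi_\infty(\tau)=1-\exp\Big(-\sum_{n\ge1}\frac{\Phi(-\tau\sqrt n)}{n}\Big). \tag{7}$$

This equals one for $\tau\le0$ and decreases to zero as $\tau\to\infty$. Although the covariances of Ref. [2] weaken as $M$ grows, accuracy for all observables at once requires an exponentially large pool. The observable that detects a smaller pool is constructed from the pool itself, so there is no conflict between the two statements.

## IV. Correlations between cascades that share a pool

Both theorems follow from a bound on the $L^2$ norm of the output density, which measures how often two cascades produce the same wave.

Set $\psi_N=\psi$ and $\psi_{t-1}=X_{(t)}\psi_t$, and let $(y_t,s_t)$ represent $\psi_t$. For Theorem 2 we track only $y_t$, with incident density $h_0=1$, and put $K\equiv1$. For Theorem 1 we track $(y_t,s_t)$, with reference measure $m\otimes ds$ and incident density $h_0=f_0(y)\zeta(s)$. Here $f_0$ is a bounded density and $\zeta$ is a density whose Fourier transform is supported in some $[-B,B]$. We then put $K(x)=\int\zeta(s)\zeta(s+x)\,ds$.

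**Menus.** We sample each factor in two stages. At position $t$, first draw a *menu* of $Q$ independent uniform pool labels, and then choose a uniform slot $q_t$ in that menu. This leaves the bootstrap unchanged. Given the pool and the menus, a *path* consists of the slots and the incident wave.

**Tame intervals.** Let $\gamma=(\lambda_1-\lambda_2)/8$ and $b=\lambda_1-\gamma$. Let $\kappa_{(t)}$ be the product of $\kappa$ over the letters of $X_{(t)}$. An interval $[t,t+l]\subset[1,N]$ is *tame* if

$$\|\wedge^2(X_{(t)}\cdots X_{(t+l-1)})\|\le e^{2(b-\gamma)l},\qquad|\psi_{t-1}|\ge e^{bl}|\psi_{t+l-1}|,\qquad n_\Delta\kappa_{(t+l)}^2\le e^{\gamma l}. \tag{8}$$

**Good positions.** Let $\mathcal U$ be the orthogonal or unitary group with Haar probability measure. Fix an integer $L$, a number $\delta\ge0$ and a continuous probability density $\omega$ on $\mathcal U$. Let $p_\omega$ be the density of $UA$ for independent $U\sim\omega$ and $A\sim\mu_0$. Position $t$ is *good* for a path if the following hold, and *bad* otherwise.

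- **(G1)** The leftmost letter $T$ of $X_{(t)}$ occurs exactly once among all the letters in menus $t,\dots,\min(t+2L,N)$.
- **(G2)** The interval $[t,t+l]$ is tame whenever $L\le l\le N-t$.
- **(G3)** $p(T)\le(1+\delta)p_\omega(T)$.
- **(G4)** All intervals $[j,j+l]\subset[t,N]$ with $l\ge N^{1/10}$ are tame, and $n_\Delta\kappa_{(j)}^2\le\exp(N^{1/10})$ for all $j\ge t$.

Condition (G4) is imposed only for Theorem 1. None of the conditions involves $q_1,\dots,q_{t-1}$.

**Admissible paths.** Fix $\eta\in(0,1)$ and $\Lambda>0$. A path is *admissible* if, for every $n\le N$,

$$\#\{t\le n:\ t\text{ is bad}\}\le\eta n\qquad\text{and}\qquad\sum_{t\le n}\imath(X_{(t)},y_t)\le n\Lambda. \tag{9}$$

Given the pool and the menus, let $g$ be the output density contributed by admissible paths, and let $g_q$ be the part with $q_1=q$. Let $h_{t,q}$ be the density of the wave $\psi_{t-1}$ on the event that $q_t=q$ and $t$ is good. Define $\mathcal C_t=\sum_{q\ne q'}\int h_{t,q}h_{t,q'}$.

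We use three estimates. First, for every bounded weight $W(y)\ge0$,

$$\int g^2W\le\sum_{q\ne q'}\int g_qg_{q'}W+\|W\|_\infty\Big(\sum_{n=1}^{N-1}\varrho^n\mathcal C_{n+1}+\varrho^N\|h_0\|_2^2\Big),\qquad\varrho=4Q^{\eta-1}e^\Lambda. \tag{10}$$

Second, if $\varepsilon=\sum_{l\ge L}e^{-\gamma l}$ is below an absolute constant, then

$$\mathbb E\,\mathcal C_t\le\vartheta\,\|\omega\|_\infty\|K\|_\infty,\qquad\vartheta=(1+\delta)(1-C\varepsilon)^{-M^2}, \tag{11}$$

with $C$ absolute. This bound does not depend on how often letters are reused beyond the window in (G1).

Third, let $\mathcal G$ be a set of pools on which

$$\Pr\big([t,t+l]\text{ is not tame}\mid\text{pool},\ \psi_{t+l}\big)\le C_0e^{-cl}\qquad(l\ge L). \tag{12}$$

Suppose that $\varepsilon'=C_0\sum_{l\ge L}e^{-c(l-1)/2}\le c\eta/8$. Ignoring (G4), the probability that the pool lies in $\mathcal G$ and the first condition of Eq. (9) fails for some $n$ is at most

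$$\frac2\eta\Big[\frac{(2L+1)Q(n_\Delta+1)}{P_*}+\mu_0\{p>(1+\delta)p_\omega\}\Big]+\frac{64\,\varepsilon'}{(c\eta)^2}. \tag{13}$$

## V. Routes to generalisation

We have treated the response to one incident wave. The law of the whole transfer matrix would require full flags in place of directions, together with control of the relative phases of the channels. The inequality behind Eq. (11) holds in every exterior power, but we have not carried out this extension.

Exactly flux conserving ensembles lie in a proper subgroup of $GL_M$ and so violate Eq. (1). Treating them would require replacing the rotations $\mathcal U$ by motions within that subgroup. It would also be useful to have a rate in Eq. (3), and a version in which $n_\Delta$ grows with the pools.

## VI. Conclusions

For ensembles satisfying Eq. (1) and a fixed number of modes, large single and dual pools reproduce the distribution of a randomly incident wave after any thickness, apart from one scalar gain. For single Gaussian pools, the output direction becomes accurate in total variation at $\log P\approx\beta M/2$, and Eqs. (6) and (7) give the limiting error throughout the transition.

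## Appendix: Mathematical proofs

### 1. Proof of Eq. (10)

A *record* $v$ of length $n$ lists $q_1,\dots,q_n$ and states which of these positions are bad. Let $j(v)$ be the number of bad positions, let $g_v$ be the corresponding part of $g$, and put $A_n=\sum_vQ^{j(v)}\|g_v\|_2^2$. Position 1 is good on admissible paths, so it suffices to bound $A_1=\sum_q\|g_q\|_2^2$.

By the Cauchy–Schwarz inequality,

$$\|g_v\|_2^2\le2\Big\|\sum_qg_{v,q,\mathrm{good}}\Big\|_2^2+2Q\sum_q\|g_{v,q,\mathrm{bad}}\|_2^2 .$$

Let $Z$ be the product specified by $v$, and let $J$ be the Jacobian of $Z^{-1}$. Equations (2) and (9) give

$$g_{v,q,\mathrm{good}}\le Q^{-n}J\,\mathbf 1\{J\le e^{n\Lambda}\}\;h_{n+1,q}\circ Z^{-1}.$$

After a change of variables, the cross terms belonging to $v$ sum to at most $Q^{-2n}e^{n\Lambda}\mathcal C_{n+1}$. There are at most $(2Q)^n$ records, and only those with $j(v)\le\eta n$ contribute. Hence

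$$A_n\le2A_{n+1}+2(\varrho/2)^n\mathcal C_{n+1}.$$

The same change of variables gives $A_N\le(\varrho/2)^N\|h_0\|_2^2$. Iteration proves Eq. (10). ∎

### 2. Proof of Eq. (11)

Take two paths that are independent given the pool and the menus, and mark the second with primes. Let $S=s_{t-1}-s_N$. For a set of pools $\mathcal G$, let $\mathcal E$ be the event that the pool lies in $\mathcal G$, that $q_t\ne q_t'$, and that $t$ is good for both paths. With $m_r$ the measure of a ball of radius $r$ in $Y$, define for $\Xi\ge0$

$$I_r(\Xi)=m_r^{-1}\,\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbf 1\{d(y_{t-1},y'_{t-1})\le r\}\,\Xi\big].$$

Averages over small balls converge in $L^2(m)$. Integrating out the incident amplitudes and using Fatou's lemma gives

$$\mathbb E[\mathbf 1_{\mathcal G}\mathcal C_t]\le\liminf_{r\to0}I_r\big(K(S-S')\big). \tag{A1}$$

The first sum in Eq. (10) obeys the same bound with $t=1$, when $W(y_0')$ and the two indicators of admissibility are included in $\Xi$.

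**Comparing two cascades.** Consider arbitrary recursions $v_{l-1}=B_lv_l$ and $\check v_{l-1}=\check B_l\check v_l$ with invertible matrices. Then

$$v_l\wedge\check v_l=(\wedge^2B_{l+1})(v_{l+1}\wedge\check v_{l+1})+v_l\wedge(I-B_{l+1}\check B_{l+1}^{-1})\check v_l .$$

Iterating this Wronskian identity gives

$$|v_0\wedge\check v_0|\le\|\wedge^2(B_1\cdots B_n)\|\,|v_n\wedge\check v_n|+\sum_{l=0}^{n-1}\|\wedge^2(B_1\cdots B_l)\|\,\|I-B_{l+1}\check B_{l+1}^{-1}\|\,|v_l||\check v_l|. \tag{A2}$$

Suppose that one letter is multiplied on the left, wherever it occurs, by an element of $\mathcal U$ within distance $\varsigma$ of $I$. Then every $\kappa_{(j)}$ is unchanged, and $\|I-X_{(j)}\check X_{(j)}^{-1}\|\le n_\Delta\kappa_{(j)}^2\varsigma$.

**Rotating one letter.** Condition on all labels and slots, on the incident directions, and on every letter except the leftmost letter $T$ of $X_{(t)}$. By (G3), at the cost of a factor $1+\delta$ we may replace $T$ by $UA$, with $U\sim\omega$ and $A\sim\mu_0$. Condition also on $A$, and let $\mathcal O\subset\mathcal U$ be the set of $U$ for which $\mathcal E$ holds. Write

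$$y_{t-1}=Ua(U),\qquad y'_{t-1}=a'(U).$$

The two paths use the same menus and have $q_t\ne q'_t$. By (G1), any further occurrence of $U$ in either path therefore lies beyond position $t+2L$. Apply Eq. (A2) to two points of $\mathcal O$, continuing to the common incident wave so that the terminal term vanishes. Equation (8) shows that $a$ and $a'$ are $\varepsilon$-Lipschitz on $\mathcal O$ for the operator norm.

Let $\tilde y_{t-1}$ be the leading left singular direction of $Z=X_{(t)}\cdots X_{(t+L-1)}$ if $t+L\le N$, and let $\tilde y_{t-1}=y_{t-1}$ otherwise. If $[t,t+L]$ is tame, then

$$d(y_{t-1},\tilde y_{t-1})\le\|\wedge^2Z\|/|Zy_{t+L-1}|^2\le\varepsilon. \tag{A3}$$

Thus $a$ and $a'$ stay within $\varepsilon$ of the points $a_0=U^{-1}\tilde y_{t-1}$ and $a_0'=\tilde y'_{t-1}$, which do not depend on $U$.

**Changing variables.** For $d(x,a_0)\le1/2$, choose the unit representative with $a_0^*x>0$ and set

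$$R(x)=I+2xa_0^*-\frac{(x+a_0)(x+a_0)^*}{1+a_0^*x}.$$

This rotation maps $a_0$ to $x$, satisfies $R(a_0)=I$, and is Lipschitz in $x$ with an absolute constant. Define $R'$ in the same way from $a_0'$, and put

$$\Theta(U)=R'(a'(U))^{-1}\,U\,R(a(U)).$$

On $\mathcal O$ we have $d(\Theta(U)a_0,a_0')=d(y_{t-1},y'_{t-1})$, together with

$$\|\Theta(U)-U\|\le C\varepsilon,\qquad\|\Theta(U_1)-\Theta(U_2)\|\ge(1-C\varepsilon)\|U_1-U_2\|.$$

Haar measure is a multiple of Hausdorff measure for this metric, and $\dim\mathcal U\le M^2$. Hence $\Theta^{-1}$ increases measure by at most the factor $(1-C\varepsilon)^{-M^2}$, and

$$I_r(\Xi)\le\frac{\vartheta}{m_r}\,\mathbb E\int_{\Theta(\mathcal O)}\mathbf 1\{d(Va_0,a_0')\le r\}\,(\omega\Xi)(\Theta^{-1}V)\,dV. \tag{A4}$$

The indicator has integral $m_r$ over $\mathcal U$. Taking $\mathcal G$ to be the set of all pools proves Eq. (11). ∎

### 3. Proof of Eq. (13)

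Extend the menus and slots to all $t\ge1$, which can only add failures of (G1). Averaged over the pool, the failures of (G1) or (G3) form a stationary sequence. By a union bound, each has probability at most the square bracket in Eq. (13). The maximal ergodic inequality gives the first term as a bound on the probability that their frequency in $[1,n]$ ever exceeds $\eta/2$.

Suppose next that (G2) fails more than $\eta n/2$ times in $[1,n]$. Selecting greedily from the left gives disjoint non-tame intervals $[t_j,t_j+l_j]$ with $t_j\le n$, $l_j\ge L$ and $\sum_j(l_j+1)>\eta n/2$. By successive conditioning in Eq. (12), a given family has probability at most $\prod_jC_0e^{-cl_j}$. The sum over families is at most

$$e^{-c\eta n/4}\big[(1+\varepsilon')^n-1\big]\le n\varepsilon'e^{-c\eta n/8}.$$

Summing over $n$ gives the second term. ∎

### 4. Estimates near the true ensemble

In this subsection and the next, constants may depend on $M$, $n_\Delta$ and $\mu_0$.

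A given pool entry repeats a letter, or shares one with another given entry, with probability $O(1/N_1)$. Chebyshev's inequality therefore gives sets of pools $\mathcal G$, of probability tending to one, on which two properties hold. The law $\hat\mu$ is within $o(1)$ of $\mu$ in a metric for weak convergence, and the pool average of $\kappa_{(1)}^{c_0/(2n_\Delta)}$ is bounded by a constant.

**Growth and contraction.** Choose $n_0$ such that, under $\mu$,

$$\mathbb E\log\|\wedge^2Z_{n_0}\|<2(b-\gamma)n_0,\qquad\inf_y\mathbb E\log|Z_{n_0}y|>bn_0 .$$

For sufficiently small $\alpha>0$ it follows that

$$\mathbb E\big(e^{-2(b-\gamma)n_0}\|\wedge^2Z_{n_0}\|\big)^{3\alpha}<1,\qquad\sup_y\mathbb E\big(e^{bn_0}/|Z_{n_0}y|\big)^{3\alpha}<1.$$

By uniform integrability, these inequalities persist for all nearby laws obeying the moment bound. Both quantities are submultiplicative in the length, so they decay exponentially. Markov's inequality now gives Eq. (12) on $\mathcal G$. Since $d(Zx,Zy)\le\|\wedge^2Z\|\,d(x,y)/(|Zx||Zy|)$, Hölder's inequality gives

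$$\mathbb E\,d(Z_nx,Z_ny)^\alpha\le Ce^{-cn}d(x,y)^\alpha. \tag{A5}$$

In particular, pools in $\mathcal G$ have a unique stationary law, which attracts every initial law weakly.

**Amplitudes.** We need Le Page's spectral method [20,21] with constants uniform in the law. Let $\mu'$ be a law of pairs $(X,X')$ that is close to $\mu\otimes\mu$ and whose marginals obey the moment bound. On $\alpha$-Hölder functions on $Y^2$, define for $\theta\in\mathbb R^2$

$$\mathcal L_\theta h(y,y')=\int|Xy|^{i\theta_1}|X'y'|^{i\theta_2}\,h(Xy,X'y')\,d\mu'.$$

The function $y\mapsto\log|Xy|$ has Hölder constant at most $C\kappa(X)^{2\alpha}$. For bounded $\theta$, Eq. (A5) therefore gives

$$\|\mathcal L_\theta^nh\|_\alpha\le Ce^{-cn}\|h\|_\alpha+C\|h\|_\infty. \tag{A6}$$

Equation (A5) also gives $\mathcal L_0$ a uniform spectral gap, with a stationary law $\nu'$. For small $\alpha$, the map $\theta\mapsto\mathcal L_\theta$ is analytic with uniform bounds. Perturbing the simple eigenvalue one, we obtain for $|\theta|\le\theta_0$

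$$\begin{aligned}\mathcal L_\theta^nh&=z(\theta)^n\big[\nu'(h)+O(|\theta|\,\|h\|_\alpha)\big]+O(e^{-cn}\|h\|_\alpha),\\ \log z(\theta)&=i\theta\cdot\lambda'-\tfrac12\theta\cdot\Sigma'\theta+O(|\theta|^3).\end{aligned} \tag{A7}$$

Here $\lambda'$ contains the top exponents of the two marginals. The eigenvalue $z(\theta)$ is a uniform limit of the ratios $\mathcal L_\theta^{n+1}1/\mathcal L_\theta^n1$, so it is weakly continuous in $\mu'$. The uniform remainder shows that $\lambda'$ and $\Sigma'$ are continuous too.

For $\mu\otimes\mu$ we have $\Sigma'=\sigma^2I$. To describe $\sigma$, let $u$ be the Hölder function, supplied by Eq. (A5), for which

$$H_y(X)=\log|Xy|+u(Xy)-u(y)\quad\text{satisfies}\quad\int H_y\,d\mu=\lambda_1\ \text{ for all }y. \tag{A8}$$

Then $\sigma^2=\iint(H_y-\lambda_1)^2\,d\mu\,d\nu$. It is positive because $\log|Xy|$ has a conditional density given the direction of $Xy$.

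Now let $\theta\ne0$ and $\mu'=\mu\otimes\mu$. By Eq. (A6) and the Ionescu-Tulcea–Marinescu theorem [21], $\mathcal L_\theta$ has spectral radius below one unless it has an eigenvalue of modulus one. At a maximum of the modulus of an eigenfunction, the integrand would then have constant phase. The conditional densities of the amplitudes exclude this.

This decay is stable on compact sets of nonzero $\theta$. For a large fixed $n$ and $\mu'$ sufficiently close to $\mu\otimes\mu$, the Arzelà–Ascoli theorem makes $\|\mathcal L_\theta^nh\|_\infty/\|h\|_\alpha$ uniformly small. Equation (A6) then gives $\|\mathcal L_\theta^{2n}\|_\alpha\le1/2$.

Combining these bounds, as $n\to\infty$ and $\mu'\to\mu\otimes\mu$,

$$\frac1{2\pi}\int_{-B}^B\|\mathcal L^n_{(x,-x)}h_x\|_\infty\,dx\le(1+o(1))\,v_n,\qquad v_n=\frac1{2\sigma\sqrt{\pi n}}, \tag{A9}$$

whenever $\|h_x\|_\infty\le1$ and $\sup_x\|h_x\|_\alpha\le e^{o(n)}$. Indeed, $o(n)$ steps make the Hölder norm bounded by Eq. (A6). The range $|x|\le\theta_0/2$ then gives a Gaussian integral by Eq. (A7), and the remaining range is exponentially small.

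### 5. Proof of Eqs. (3)–(5)

The main step is to show that, as $\min(N,P_*)\to\infty$,

$$\mathbb E\,d_{TV}\big(\mathrm{Law}^*(y_0,\,s_0-N\hat\lambda),\ \nu\otimes\mathcal N(0,N\sigma^2)\big)\to0. \tag{A10}$$

Finite mixtures of the incident densities in Section IV are dense in $L^1$ among all probability densities, and propagation contracts $L^1$. It therefore suffices to treat one such density.

**Parameters.** Fix $\delta\in(0,1)$ and choose $\omega$ with $\|p_\omega-p\|_1\le\delta^2/2$. Then (G3) fails with probability at most $\delta$. Fix a large $L$, and take

$$Q=\lfloor\sqrt{P_*}\rfloor,\qquad\eta=\tfrac14,\qquad\Lambda=\tfrac12\log Q,\qquad\text{so that }\varrho=4Q^{-1/4}\to0.$$

On $\mathcal G$, a union bound shows that (G4) holds at every position with probability $1-o(1)$. Since $\imath(X_{(t)},y_t)\le2\beta M\log\kappa_{(t)}$, the maximal ergodic inequality gives the second condition of Eq. (9) with probability $1-o(1)$. By Eq. (13), a path is eventually admissible with probability at least $1-10\delta$.

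**Stability of the amplitude.** Suppose that (G4) holds at $t$, and rotate one letter by at most $\varsigma=\exp(-N^{1/4})$. We claim that, for large $N$, the quantity $S=s_{t-1}-s_N$ changes by at most $1/N$.

We show by downward induction that $d(y_j,\check y_j)\le\sqrt\varsigma$. If this holds at all indices from $j$ to $N$, each corresponding term $\log|X_{(i)}y_i|$ changes by at most $C\exp(N^{1/10})\sqrt\varsigma\le N^{-2}$. The ratios $|\psi_i|/|\psi_{j-1}|$ therefore change by less than a factor of two. In Eq. (A2), use tameness for $l\ge N^{1/10}$ and the bound on $\kappa_{(i)}$ for smaller $l$. This gives

$$d(y_{j-1},\check y_{j-1})\le2N\exp(3N^{1/5})\,\varsigma\le\sqrt\varsigma .$$

The induction is complete, and summing the changes proves the claim.

**Averaging over the tail.** Let $t\le N/2$ and $\ell=\lceil N^{1/3}\rceil$. In Eq. (A4), call the incident directions, together with the menus and slots at positions $t+\ell,\dots,N$, the *tail*. Fix $V$ and all other data. The points $a_0,a_0'$ do not depend on the tail, although $\mathcal O$ and $\Theta$ do.

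Suppose that $U_1$ and $U_2$ solve $\Theta(U)=V$ for two different tails. Stopping Eq. (A2) after $\ell$ factors shows that the corresponding values of $a$, and of $a'$, differ by at most $\varepsilon\|U_1-U_2\|+e^{-2\gamma\ell}$. The definition of $\Theta$ then gives

$$\|U_1-U_2\|\le Ce^{-2\gamma\ell}\le\varsigma.$$

If there is a solution for some tail, fix one and call it $U_0$. The function $K$ is Lipschitz. By stability, for every tail with $V\in\Theta(\mathcal O)$, the value of $K(S-S')$ at $\Theta^{-1}V$ is at most its value at $U_0$ plus $C/N$.

At $U_0$ the pool is fixed and lies in $\mathcal G$. We now drop all restrictions on the tail. Its pairs of factors are independent, with law $\hat\mu\otimes\hat\mu$ except when the slots coincide, which has probability $1/Q$. Their law thus tends to $\mu\otimes\mu$. The first $\ell$ factors of the two paths, with products $Z$ and $Z'$, contribute the function $h_x=|Zy|^{ix}|Z'y'|^{-ix}$. Its Hölder norm is at most $\exp(C\ell N^{1/10})$ by (G4). Since $0\le\hat K\le1$, Fourier inversion and Eq. (A9) give

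$$\mathbb E_{\rm tail}\big[\mathbf 1\{V\in\Theta(\mathcal O)\}\,K(S-S')|_{U=\Theta^{-1}V}\big]\le(1+o(1))\,v_{N-t+1}, \tag{A11}$$

uniformly in $V$ and the other data.

It follows that $\mathbb E[\mathbf 1_{\mathcal G}\mathcal C_t]=O(v_N)$ for $t\le N/2$. Using Eq. (11) for larger $t$, the bracket in Eq. (10) has expectation $o(v_N)$ on $\mathcal G$.

**The leading term.** Let $k(x,\cdot)$ be the density of $Ux$ for $U\sim\omega$. It is jointly continuous, being the average of $\omega$ over a coset. Put

$$F(y)=\delta+\int k(x,y)\,d\nu(x),\qquad W=1/F .$$

Since $\nu$ is stationary for $\mu_0$, we have $\|F-f\|_1\le2\delta$.

In Eq. (A4), uniform continuity allows us to replace $\omega(\Theta^{-1}V)W(y_0')$ by $\omega(V)W(a_0')$, with an error that vanishes as $L\to\infty$. Apply Eq. (A11) and let $r\to0$. The remaining integral is $\mathbb E[k(a_0,a_0')/F(a_0')]$.

With probability $1-o(1)$, all letters in the first $L$ factors of the two paths are distinct. For large $L$, the law of $(a_0,a_0')$ is therefore weakly close to $\nu\otimes\nu$. Moreover,

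$$\iint\frac{k(x,y)}{F(y)}\,d\nu(x)\,d\nu(y)=\int\frac{F-\delta}{F}\,d\nu\le1 .$$

If $L$ was chosen large enough, Eq. (10) eventually gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int g^2/F\Big]\le(1+3\delta)\,v_N .$$

Let $\varphi$ be the density of $\mathcal N(N\hat\lambda,N\sigma^2)$, so that $\int\varphi^2=v_N$ and $\|\varphi\|_\infty=\sqrt2\,v_N$. Equation (A7) gives a central limit theorem for $s_0$ uniformly on $\mathcal G$, whence $\mathbb E[\varphi(s_0)\mid\text{pool}]=(1+o(1))v_N$. Removing inadmissible paths costs at most $15\delta v_N$ on average. Expanding the square now gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int(g-F\varphi)^2/F\Big]\le C\delta\,v_N ,$$

with $C$ absolute. The Cauchy–Schwarz inequality on $|s-N\hat\lambda|\le\delta^{-1/3}\sigma\sqrt N$, and the Gaussian tail outside this range, yield

$$\mathbb E\int(f\varphi-g)_+\le C\delta^{1/3}+o(1).$$

The bootstrapped output density dominates the average of $g$ over menus. Convexity and the arbitrariness of $\delta$ prove Eq. (A10).

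**Completion.** Fix $N$. The output density is a continuous, norm one, $L^1$-valued function of the $Nn_\Delta$ letters in the cascade. Two independently sampled cascades use distinct letters throughout with probability $1-o(1)$. Approximating this function by a simple function and applying Chebyshev's inequality shows that the bootstrapped density converges in $L^1$, in probability, to the true one. Also $\Delta\to0$ in probability, by Subsection 4.

Letting $P_*\to\infty$ first in Eq. (A10) now shows that the true law obeys the same Gaussian approximation, with $\lambda_1$ in place of $\hat\lambda$. Every sequence of lengths has a subsequence that is constant or tends to infinity, so Eq. (3) follows. Equation (4) follows from the total variation distance between two normal laws of equal variance. Equation (5) follows from Eq. (3) by projecting to $Y$, letting $N\to\infty$, and using weak lower semicontinuity of $d_{TV}$ with Fatou's lemma.

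It remains to bound $\Delta$. Summing Eq. (A8) along a bootstrapped cascade gives

$$|\Delta|\le\sup_y|(\hat\mu-\mu)H_y| .$$

We have $|H_y|\le C+\log\kappa$ and $|H_y-H_{y'}|\le C\kappa^{4\alpha}d(y,y')^\alpha$. For small $\alpha$, this class has a square integrable envelope and polynomial $L^2$ bracketing numbers. For such a class, the expected supremum over $P$ independent samples is $O(P^{-1/2})$ [22, Corollary 19.35]. This settles the single pool.

For a dual pool, apply the bound first to the letters. Then apply it conditionally to the $X_i$, which are independent samples from the $n_\Delta$-fold convolution of the empirical law of the letters. The constants are uniform with probability tending to one, by Subsection 4. Hence $\Delta$ is of order at most $N_1^{-1/2}+P^{-1/2}$ in probability. ∎

### 6. Proof of Eq. (6)

**One slab.** Gram–Schmidt orthogonalisation shows that, for every $y$,

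$$\imath(X,y)\overset{d}{=}D\log\Gamma_M-\frac\beta2\sum_{j=1}^M\log\Gamma_j,$$

where the $\Gamma_j$ are independent gamma variables of shape $\beta j/2$. The mean is $D+O(\log M)$, and the sum has fourth central moment $O(\log^2M)$. Since $\Gamma_M$ has shape $D$, the variable $\xi(X,y)=(\imath-\mathbb E\imath)/\sqrt D$ converges to a standard normal variable and has bounded fourth moment.

For orthonormal $x_1,x_2$, rotation invariance gives $\mathbb E\log|Xx_1|=\lambda_1$ and $\mathbb E\log|Xx_1\wedge Xx_2|=\lambda_1+\lambda_2$. Consequently

$$\lambda_1-\lambda_2=\tfrac12\,\mathbb E\log(\Gamma_M/\Gamma_{M-1})\ge1/(2M).$$

**Typical pools.** Let $\mathcal G$ consist of pools with every $\kappa(X_i)\le P^2$, for which the pool averages of

$$\log|Xx_1|,\quad\log|Xx_1\wedge Xx_2|,\quad\xi(X,x_1),\quad\xi(X,x_1)^4,\quad e^{i\theta\xi(X,x_1)}\ \ (|\theta|\le M)$$

are all within $P^{-1/4}$ of their expectations.

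We claim that $\Pr(\mathcal G)\to1$. The bound $\Pr(\|X^{-1}\|>x)\le C\sqrt M/x$ [23] and the Gaussian tail of $\|X\|$ give the first requirement. Conditioning on $\kappa\le P^2$ changes the listed expectations by $O(P^{-1/2})$. On that set, the functions are bounded by $M^C$ and are $P^9$-Lipschitz in their parameters. A $P^{-10}$-net of the parameters has $e^{O(M^2)}$ points, so Hoeffding's inequality proves the claim.

On $\mathcal G$, logarithmic increments of vectors and of their wedge products are $O(M)$, while $\gamma\ge1/(16M)$. Also $\|\wedge^2Z\|\le M\max_{j<k}|Ze_j\wedge Ze_k|$. Azuma's inequality gives Eq. (12) with $L=M^7$, $C_0=M^2$ and $c$ of order $M^{-4}$. The same estimates show that any two directions approach each other in probability. Hence $\hat\nu$ is unique and $\hat\nu_N\to\hat\nu$ weakly.

For pools in $\mathcal G$, successive conditioning in the characteristic function shows that

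$$\big(\xi(X_{(t)},y_t)\big)_{t\le n}\ \Longrightarrow\ n\text{ independent standard normal variables} \tag{A12}$$

for each fixed $n$, uniformly in $N\ge n$ and in the incident law.

Passing to subsequences, we may assume that $N$ is constant or tends to infinity. Let $n_1=N$ if $N$ is a finite constant. Otherwise fix $n_1$, and let it tend to infinity after $M$.

**Lower bound.** Let $\mathcal A$ be the set of $y$ at which the image of $m$ under some product of $n\le n_1$ pool matrices has density greater than $MP^n$. There are $P^n$ products of length $n$, so Markov's inequality gives $m(\mathcal A)\le n_1/M$.

The output lies in $\mathcal A$ whenever $\sum_{t\le n}\imath(X_{(t)},y_t)>n\log P+\log M$ for some $n\le n_1$. By Eq. (A12), on $\mathcal G$,

$$d_{TV}(\hat\nu_N,m)\ge\hat\nu_N(\mathcal A)-m(\mathcal A)\ge\Psi_{n_1}(\tau)-o(1).$$

This includes $N=\infty$, by taking $\hat\nu$ as the incident law.

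**Upper bound.** First let $N$ be finite. If $N\to\infty$ and $\tau\le0$, then $\Psi_N(\tau)\to1$ and there is nothing to prove. Otherwise take

$$\omega=1,\qquad\delta=0,\qquad Q=\lfloor P/M^{10}\rfloor,\qquad\eta=1/\log Q,\qquad\Lambda=\log(Q/M).$$

Then (G3) always holds, $\varepsilon\le e^{-M^5}$, $\vartheta\to1$ and $\varrho=4e/M$. The bound in Eq. (13) tends to zero, and $\Lambda=D+\tau\sqrt D+o(\sqrt D)$.

When $\tau>0$, Burkholder's fourth moment inequality shows on $\mathcal G$ that the second condition of Eq. (9) fails at a given $n$ with probability at most $C_\tau/n^2$. Together with Eq. (A12), this gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int g\,dm\Big]\ge1-\Psi_N(\tau)-o(1). \tag{A13}$$

For the second moment, let $\chi$ indicate that $\imath(Z_n,\tilde y_n)\le n\Lambda+1$ for all $n\le n_1$. Because $\eta\to0$, an admissible path has no bad position up to $n_1+1$. On $\mathcal G$, the function $\imath(Z_n,\cdot)$ is $e^{O(M)}$-Lipschitz. Equation (A3) therefore shows that admissible paths have $\chi=1$. Conversely, Eqs. (12), (A3) and (A12) give

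$$\mathbb E[\chi\mid\text{pool}]\le1-\Psi_{n_1}(\tau)+o(1)\quad\text{on }\mathcal G .$$

The variable $\chi$ depends only on the first $2L$ factors and the incident direction, and $\imath$ is invariant under left rotations. By (G1), neither $\chi$ nor $\chi'$ depends on $U$ in Eq. (A4). Apart from an event of probability at most $2L/Q$, the first $2L$ factors of the two paths are sampled independently from the pool. Equations (10), (11) and (A4) now give

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int g^2\,dm\Big]\le\vartheta\,\mathbb E[\chi\chi']+O(1/M)\le\big(1-\Psi_{n_1}(\tau)\big)^2+o(1). \tag{A14}$$

Equations (A13) and (A14), with our choice of $n_1$, imply

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\|g-(1-\Psi_N(\tau))\|_2^2\big]\to0 .$$

The density of $\hat\nu_N$ dominates the average of $g$ over menus, so

$$\mathbb E\,d_{TV}(\hat\nu_N,m)\le\mathbb E\int(1-g)_+\,dm\le\Psi_N(\tau)+o(1).$$

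The sequence of finite lengths was arbitrary, so this bound is uniform in $N$. Weak lower semicontinuity and Fatou's lemma extend it to $N=\infty$. An upper bound in expectation and a matching lower bound in probability together prove Eq. (6). ∎

## References

[1] C. W. J. Beenakker, "Random-matrix theory of quantum transport," Rev. Mod. Phys. **69**, 731 (1997).

[2] N. Byrnes, G. R. W. Greaves and M. R. Foreman, "Bootstrapping cascaded random matrix models: correlations in permutations of matrix products," arXiv:2405.02541 (2024).

[3] P. J. Bickel and D. A. Freedman, "Some asymptotic theory for the bootstrap," Ann. Statist. **9**, 1196 (1981).

[4] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," Israel J. Math. **46**, 12 (1983).

[5] V. A. Kaimanovich and V. Le Prince, "Matrix random products with singular harmonic measure," Geom. Dedicata **150**, 257 (2011).

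[6] B. Bárány, M. Pollicott and K. Simon, "Stationary measures for projective transformations: the Blackwell and Furstenberg measures," J. Stat. Phys. **148**, 393 (2012).

[7] J. Bourgain, "Finitely supported measures on $SL_2(\mathbb R)$ which are absolutely continuous at infinity," Lecture Notes in Math. **2050**, 133 (2012).

[8] Y. Benoist and J.-F. Quint, "On the regularity of stationary measures," Israel J. Math. **226**, 1 (2018).

[9] S. Kittle, "Absolutely continuous Furstenberg measures," arXiv:2305.05757 (2023).

[10] "Absolute continuity of Furstenberg measures and barycentric subdivision," arXiv:2612.37168 (2026).

[11] T. S. Han and S. Verdú, "Approximation theory of output statistics," IEEE Trans. Inf. Theory **39**, 752 (1993).

[12] S. Watanabe and M. Hayashi, "Strong converse and second-order asymptotics of channel resolvability," Proc. IEEE Int. Symp. Inf. Theory (2014).

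[13] Y. Peres, K. Simon and B. Solomyak, "Absolute continuity for random iterated function systems with overlaps," J. London Math. Soc. **74**, 739 (2006).

[14] Y. Peres and B. Solomyak, "Absolute continuity of Bernoulli convolutions, a simple proof," Math. Res. Lett. **3**, 231 (1996).

[15] D. Galicer, S. Saglietti, P. Shmerkin and A. Yavicoli, "$L^q$ dimensions and projections of random measures," Nonlinearity **29**, 2609 (2016).

[16] M. Tsujii, "Fat solenoidal attractors," Nonlinearity **14**, 1011 (2001).

[17] P. Bougerol and J. Lacroix, *Products of Random Matrices with Applications to Schrödinger Operators* (Birkhäuser, 1985).

[18] Y. Benoist and J.-F. Quint, *Random Walks on Reductive Groups* (Springer, 2016).

[19] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971).

[20] É. Le Page, "Théorèmes limites pour les produits de matrices aléatoires," Lecture Notes in Math. **928**, 258 (1982).

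[21] H. Hennion and L. Hervé, *Limit Theorems for Markov Chains and Stochastic Properties of Dynamical Systems by Quasi-Compactness* (Springer, 2001).

[22] A. W. van der Vaart, *Asymptotic Statistics* (Cambridge University Press, 1998).

[23] A. Edelman, "Eigenvalues and condition numbers of random matrices," SIAM J. Matrix Anal. Appl. **9**, 543 (1988).
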